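\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\S}{\mathbb S}
\newcommand{\ii}{\mathbf i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\Cut}{Cut}

\begin{document}

\title{Necessary and sufficient conditions for the uniqueness and the finiteness of empirical Fréchet means on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
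\maketitle

\begin{abstract}
On the circle, a sample from a non-atomic law has almost surely a single Fréchet mean, and every data set has finitely many local means. We prove the counterparts of both facts in the presence of curvature, with no assumption of density or concentration. For a non-atomic law on $\S^2$, the empirical mean is almost surely unique for all sample sizes $n\ge5$ if and only if the restriction of the law to each great circle is carried by a half circle. We give a corresponding criterion on $\S^m$, and sufficient conditions on projective spaces and on all compact analytic manifolds. We then show that a data set on $\S^m$ has finitely many local means up to the isometries that fix it. On all compact symmetric spaces and Kendall shape spaces, the vector of distances to the data takes finitely many values at the local means. The proofs rest on Ax's functional transcendence theorem.
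\end{abstract}

\section{Introduction}

\subsection{Means of non-Euclidean data}

Directions, rotations, subspaces and shapes are commonly averaged by minimizing a sum of squared geodesic distances. The minimizers are called Fréchet means. On a compact manifold the problem is not convex, and one has to know how many solutions it has before using them as statistics.

For a given measure, uniqueness is known when the support lies in a small ball \cite{Kar,Ken,Afs} or an open hemisphere \cite{BF}, and for densities that decrease with the distance to a point of a symmetric space \cite{Le}. No open condition can guarantee it, since measures with several means are dense \cite{HL}.

For a random sample the situation is better. Arnaudon and Miclo \cite{AM} proved that the empirical mean is almost surely unique when the law has a density. Related results, also relative to the volume measure, are in \cite{Cox,GJS,HL,MNW}. They say nothing about laws carried by a curve, a submanifold or a fractal set. They also leave aside the exceptional data sets, for which the means might fill a continuum.

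\subsection{Empirical Fréchet mean on the sphere}

Let $(M,d)$ be a compact metric space. The Fréchet functional of a probability measure $\mu$ is
\[
F_\mu(p)=\frac12\int_M d^2(p,x)\,d\mu(x).
\]
Given independent observations $X_1,\dots,X_n$ of law $\mu$, we write $\mu^n=\frac1n\sum_i\delta_{X_i}$.

\begin{definition}
The global minimizers of $F_\mu$ are the \emph{Fréchet means} of $\mu$, and the local minimizers are its \emph{local means}. The empirical Fréchet mean is \emph{well defined} when $\mu^n$ has exactly one Fréchet mean.
\end{definition}

The circle is fully understood through the work of Charlier \cite{Cha} and of Hotz and Huckemann \cite{HH}. Two facts govern empirical measures there, see \cite[Sections 5.1 and 5.3]{Cha}. First, the empirical mean is almost surely well defined as soon as $\mu$ has no atom, an observation that goes back to \cite[Remark 2.6]{BP}. Second, any $n$ points have at most $n$ local means, so that the global ones are found by a finite comparison. Both facts come from a piecewise quadratic formula for $F_{\mu^n}$. As the conclusion of \cite{Cha} points out, curvature takes such formulas away. In fact both statements are false on $\S^2$. Three points spread around the equator have two means, exchanged by a reflection, and two antipodal points have a circle of means.

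We show that failures of this symmetric kind are essentially the only ones. Theorem \ref{th:main} gives a necessary and sufficient condition for almost sure uniqueness on $\S^m$ for all $n>2m$, among the laws that do not charge great subspheres of codimension two. On $\S^2$ these are exactly the non-atomic laws. By Theorem \ref{th:crit}, for \emph{every} non-atomic law on $\S^m$ that is not carried by a great hypersphere, the empirical mean is almost surely well defined for all large $n$. The same theorem replaces absolute continuity, on any compact analytic manifold, by a condition on one finite dimensional family of sets.

Theorem \ref{th:finite} and Corollary \ref{cor:sphere} deal with arbitrary data. In particular, a finite data set on $\S^2$ has finitely many Fréchet means unless it consists of two antipodal points. Finiteness was known where the functional is convex between the cut loci of the data, as on $SO(3)$ \cite{HTDL} and on flat orbit spaces \cite{MNW}. To our knowledge it was not known on $\S^2$.

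The usual way to prove almost sure uniqueness is to move one observation. This cannot succeed for singular laws, because the bad positions of that observation may form a hypersurface. We move several observations together, so as to keep two competing means fixed. This forces a piece of $\mu$ into a continuum of level sets of functions $d^2(p,\cdot)-d^2(q,\cdot)$. On the sphere, distances are logarithms of algebraic functions, and Ax's theorem \cite{Ax} then shows that only the level zero can occur.

Ax's theorem was brought to bear on critical points by Wang in 2026, for Gaussian mixtures; see Okuno \cite{Oku} for an account and an extension, and Améndola and Rodriguez \cite{AR}. Our proof of finiteness follows their scheme, in which a transcendence degree is bounded along an arc of critical points. Here the bound comes from the normal equations of least squares.

\subsection{Organization of the paper}

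Section \ref{sec:not} fixes the notation and states the tools that we quote. Section \ref{sec:ff} studies families of samples having two means. The necessary and sufficient condition is stated and proved in Section \ref{sec:main}, together with the criteria for general measures and manifolds. Section \ref{sec:fin} is devoted to finiteness.

\section{Notations}\label{sec:not}

We write $[n]=\{1,\dots,n\}$ and $\ii=\sqrt{-1}$. The \emph{diffuse part} of a measure is what remains when its atoms are removed. Until Section \ref{sec:fin}, $M$ is a compact connected real analytic Riemannian manifold without boundary, of dimension $m\ge1$.

\subsection{Normal coordinates and bisectors}

The inverse $\log_p$ of the exponential map is a diffeomorphism from $M\setminus\Cut(p)$ onto an open subset of $T_pM$. If $x\notin\Cut(p)$, then $d^2$ is analytic near $(p,x)$, and the gradient of $\frac12d^2(\cdot,x)$ at $p$ is $-\log_px$. On the unit sphere $\S^m\subset\R^{m+1}$,
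\begin{equation}\label{eq:log}
\ip{\log_px}{\xi}=\frac{\theta}{\sin\theta}\ip{x}{\xi},\qquad \theta=d(p,x),\quad \xi\perp p .
\end{equation}
Moreover $\frac12d^2(p,x)=\phi(\ip px)$ with $\phi=\frac12\arccos^2$. The function $\phi$ is strictly convex on $[-1,1]$, since $\phi'(\cos\theta)=-\theta/\sin\theta$.

For $p\ne q$ in $M$ and $c\in\R$, set
\[
B(p,q,c)=\{x\in M:\ d^2(p,x)-d^2(q,x)=c\}.
\]
The sets $B(p,q,0)$ are the \emph{bisectors}. Those of $\S^m$ are the great hyperspheres.

We say that $M$ has \emph{rank one} if it is a sphere or a real, complex or quaternionic projective space, with its standard metric scaled to diameter $\pi$. This includes $SO(3)$ and the spaces of planar shapes. There are then an analytic map $\iota:M\to\R^N$ and linear forms $\ell_p$ such that
\begin{equation}\label{eq:cos}
\cos d(p,x)=\ell_p(\iota(x)).
\end{equation}
On the sphere, $\iota(x)=x$. On a projective space, $\iota(x)$ is the orthogonal projector on the line $x$, and $\ell_p(X)=\operatorname{Re}\operatorname{tr}((2\iota(p)-\mathrm{Id})X)$.

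\subsection{Definable sets and Ax's theorem}

We embed $M$ analytically in a Euclidean space, and \emph{definable} means globally subanalytic. A \emph{cell} is a connected definable analytic submanifold. We use the following facts, see \cite{DM}.
\begin{itemize}
\item Definable sets are stable under Boolean operations, products and projections. Definable families of nonempty sets admit definable selections.
\item A definable set is a finite disjoint union of cells, on each of which finitely many prescribed definable maps are analytic.
\item The points over which a definable set $Z$ has a fibre of dimension $l$ form a definable set of dimension at most $\dim Z-l$.
\end{itemize}
The distance $d$ is definable, because the exponential map is analytic on the compact set of tangent vectors of length at most $\operatorname{diam}M$.

A \emph{Nash} map is an analytic semialgebraic map. Nash functions on a connected open set are algebraic, and they are stable under differentiation and composition. A semialgebraic set is a finite disjoint union of submanifolds that are Nash diffeomorphic to open cubes \cite[Proposition 2.9.10]{BCR}.

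Transcendence degrees are taken over $\C$, inside the fraction field of the ring of complex valued analytic functions on an interval.

\begin{theorem}[Ax \cite{Ax}]\label{th:ax}
Let $y_1,\dots,y_r$, $r\geq1$, be analytic functions on an open interval which are linearly independent over $\Q$ modulo constants. Then
\[
\trdeg\C(y_1,\dots,y_r,e^{\ii y_1},\dots,e^{\ii y_r})\ge r+1 .
\]
\end{theorem}

\section{The Fréchet functional of a moving sample}\label{sec:ff}

\subsection{Local minima and ties}

We first recall why the cut locus does not interfere with differentiation. See \cite{Cha,LB} for related statements.

\begin{lemma}\label{lem:cut}
If $p$ is a local mean of a finitely supported measure, no atom lies in $\Cut(p)$.
\end{lemma}

\begin{proof}
For $f=d^2(\cdot,x)$, consider the quotient $(f(\exp_pv)+f(\exp_p(-v))-2f(p))/|v|^2$ as $v\to0$. It is bounded above, because $f$ is semiconcave. Its lower limit is $-\infty$ if $x\in\Cut(p)$, by \cite[Proposition 2.5]{CMS}. At a local mean, the weighted sum of these quotients over the atoms is nonnegative for small $v$.
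\end{proof}

\begin{definition}
A \emph{tie} consists of cells $A_1,\dots,A_n\subset M$, a nonempty open set $O\subset A_1\times\dots\times A_n$, and an analytic map $\Phi=(p,q):O\to M\times M$ with two properties.
\begin{enumerate}
\item For all $x\in O$, the points $p(x)$ and $q(x)$ are distinct Fréchet means of $\frac1n\sum_i\delta_{x_i}$.
\item For all $S\subset[n]$, the partial differential of $\Phi$ with respect to $(x_i)_{i\in S}$ has a constant rank $\rho(S)$ on $O$.
\end{enumerate}
An index $j\in S$ is \emph{redundant in $S$} if $\rho(S\setminus\{j\})=\rho(S)$. It is \emph{redundant} if it is redundant in $[n]$.
\end{definition}

An index that is redundant in some $S$ is redundant. The image of the partial differential has a basis each of whose vectors comes from a single variable $x_i$. Hence at most $\rho(S)$ elements of $S$ fail to be redundant in $S$. In particular, \emph{all but at most $2m$ indices are redundant}.

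The next lemma turns the probabilistic problem into a problem about ties.

\begin{lemma}\label{lem:red}
Every probability measure on $M$ is a countable sum $\mu=\sum_k\pi_k\mu_k$, where $\pi_k>0$ and $\mu_k$ is a probability measure that is carried by a cell $C_k$ and vanishes on definable sets of dimension less than $\dim C_k$. The terms with $\dim C_k\ge1$ add up to the diffuse part of $\mu$.

Let $T\subset M^n$ be the set of samples with several Fréchet means, and let $\nu=\mu_{k_1}\otimes\dots\otimes\mu_{k_n}$. If $\nu(T)>0$, there is a tie with $A_i=C_{k_i}$ and $\nu(O)>0$.
\end{lemma}

\begin{proof}
The atoms give the cells of dimension $0$. Suppose that the part of $\mu$ not yet used vanishes on definable sets of dimension less than $l$. Choose a countable union of cells of dimension $l$ to which this part gives the largest possible mass. Split its restriction to the union into measures carried by the individual cells. By maximality, the remainder vanishes on definable sets of dimension at most $l$. Nothing remains after the step $l=m$.

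Put $A=\prod_iA_i$. We claim that a definable set $Z\subset A$ with $\dim Z<\dim A$ is $\nu$-null. Indeed, the points $(x_2,\dots,x_n)$ over which $Z$ has a fibre of dimension $\dim A_1$ form a definable set of dimension less than $\dim(A_2\times\dots\times A_n)$. This set is null by induction on $n$. The other fibres are $\mu_{k_1}$-null, and Fubini's theorem applies.

The set $T\cap A$ is definable, so we can select on it a definable pair $\Phi=(p,q)$ of distinct means. Partition it into cells on which $\Phi$ is analytic. Subdivide the cells that are open in $A$ so that the finitely many ranks, which are definable functions, become constant. By the claim, one of the resulting open cells has positive $\nu$-measure. We take it for $O$.
\end{proof}

\subsection{Moving an observation without moving the means}

Consider a tie. By Lemma \ref{lem:cut}, we have $\sum_i\log_{p(x)}x_i=0$ on $O$. Let $H$ be the Hessian of $\frac12\sum_id^2(\cdot,x_i)$ at $p(x)$, which is positive semidefinite. Differentiating with respect to $x_j$ gives
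\begin{equation}\label{eq:H}
H\,\partial_jp(\xi)=D\log_{p(x)}(\xi),\qquad \xi\in T_{x_j}A_j .
\end{equation}
We shall never need $H$ to be invertible.

\begin{lemma}\label{lem:slide}
Let $x^0\in O$, and let $j$ be redundant in $S$, with $\dim A_j\ge1$. For $a\in A_j$ close to $x^0_j$, let $(p_a,q_a)$ be the value of $\Phi$ at the point obtained from $x^0$ by replacing $x_j^0$ with $a$. There is a connected open neighbourhood $U$ of $x_j^0$ in $A_j$ with the following properties.
\begin{enumerate}
\item For all $a,b\in U$, there is $x\in O$ such that $x_j=b$, $x_i=x_i^0$ for $i\notin S$, and $\Phi(x)=(p_a,q_a)$.
\item For all $a\in U$, the function $d^2(p_a,\cdot)-d^2(q_a,\cdot)$ is constant on $U$.
\item If $\gamma$ is a regular analytic arc in $U$ with $\gamma(0)=x_j^0$, then $\partial_s\partial_t\,d^2(p_{\gamma(s)},\gamma(t))<0$ at $(0,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Freeze the variables outside $S$. By the constant rank theorem, $\Phi$ is near $x^0$ a submersion onto a submanifold $Y\subset M\times M$ of dimension $\rho(S)$. Since $j$ is redundant in $S$, the map $x\mapsto(x_j,\Phi(x))$ is a submersion into $A_j\times Y$ at $x^0$. Its image contains a product neighbourhood of $(x_j^0,\Phi(x^0))$, which gives the first statement. By Lemma \ref{lem:cut}, it follows that $U$ meets neither $\Cut(p_a)$ nor $\Cut(q_a)$.

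On $O$ we have the identity
\[
\sum_id^2(p(x),x_i)=\sum_id^2(q(x),x_i).
\]
Differentiate it with respect to $x_j$. The terms containing $\partial_jp$ and $\partial_jq$ vanish, because $p(x)$ and $q(x)$ are critical points. Thus $x_j$ is a critical point of the restriction of $d^2(p(x),\cdot)-d^2(q(x),\cdot)$ to $A_j$. By the first statement, every $b\in U$ is a critical point of the restriction of $d^2(p_a,\cdot)-d^2(q_a,\cdot)$. This proves the second statement.

Finally, let $u=\partial_jp(\dot\gamma(0))$ and $v=D\log_{p(x^0)}(\dot\gamma(0))$. By \eqref{eq:H}, $Hu=v\ne0$. The mixed derivative equals $-2\ip uv=-2\ip u{Hu}$. It is negative, since $H$ is positive semidefinite and $Hu\neq0$.
\end{proof}

\subsection{A transcendence lemma}

\begin{lemma}\label{lem:trans}
Let $I,J$ be open intervals and let $W$ be a finite dimensional space of real analytic functions on $I$. Let $\theta(s,t)=\theta_s(t)$ be real analytic on $J\times I$. Assume that $\cos\theta_s\in W$ for all $s$, and that $\partial_s\partial_t(\theta^2)$ does not vanish.
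\begin{enumerate}
\item Let $\eta$ be real analytic on $J\times I$, with $\cos\eta_s\in W$ for all $s$. If $\theta^2-\eta^2$ is a function $c(s)$ of $s$ alone, then $c=0$.
\item If $0<\theta<\pi$, then $\sin\theta_s/\theta_s\notin W$ for some $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the field generated over $\C$ by $W$. Its transcendence degree is at most $\dim W$, and $e^{\ii\theta_s}$ and $e^{\ii\eta_s}$ are algebraic over $K$.

Both parts use the following observation. Let $f$ be analytic on $J\times I$, and suppose that the functions $f_s$ span a finite dimensional $\Q$-vector space modulo constants. For fixed $t$, the continuous function $s\mapsto\partial_tf(s,t)$ then takes countably many values, so it is constant. Therefore $f$ is the sum of a function of $s$ and a function of $t$.

\emph{First statement.} Suppose that $c$ is not identically zero, and shrink $J$ so that $c$ does not vanish. Put $\alpha=\theta-\eta$ and $\beta=\theta+\eta$, so that
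\[
\alpha_s\beta_s=c(s)\ne0 .
\]
For a finite set $\Sigma\subset J$, let $E_\Sigma$ be the field generated over $\C$ by the functions $\alpha_s,\beta_s$, $s\in\Sigma$. Let $\tau(\Sigma)$ be its transcendence degree, and let $r(\Sigma)$ be the dimension of the $\Q$-span of these functions modulo constants. The functions $e^{\ii\alpha_s}$ and $e^{\ii\beta_s}$ are algebraic over $K$, so Theorem \ref{th:ax} gives
\[
r(\Sigma)-\tau(\Sigma)\le\dim W .
\]
We may thus choose $\Sigma$ maximizing $r-\tau$.

Let $s\in J$, and suppose that $\alpha_s$ is transcendental over $E_\Sigma$. Adding $s$ to $\Sigma$ raises $\tau$ by exactly one. It raises $r$ by two, since a relation $k\alpha_s+l\,c(s)/\alpha_s\in E_\Sigma$ with $(k,l)\in\Q^2\setminus\{0\}$ would make $\alpha_s$ algebraic over $E_\Sigma$. This contradicts maximality. Hence adding $s$ leaves $\tau$ unchanged, and by maximality it leaves $r$ unchanged as well.

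As $s$ is arbitrary, the observation applies to $\alpha$ and $\beta$. Fix $s_0$ and write $\alpha_s=\alpha_{s_0}+a(s)$ and $\beta_s=\beta_{s_0}+b(s)$. Expanding the product $\alpha_s\beta_s$ shows that
\[
b(s)\,\alpha_{s_0}+a(s)\,c(s_0)/\alpha_{s_0}
\]
does not depend on $t$. If $\alpha_{s_0}$ is not constant, this forces $a=b=0$, so $\theta$ does not depend on $s$. If $\alpha_{s_0}$ is constant, then so is $\beta_{s_0}$, and $\theta$ does not depend on $t$. Both cases contradict $\partial_s\partial_t(\theta^2)\neq0$.

\emph{Second statement.} Suppose that $\sin\theta_s/\theta_s\in W$ for all $s$. Then $\theta_s$ and $e^{\ii\theta_s}$ are both algebraic over $K$. By Theorem \ref{th:ax}, the $\Q$-span of the functions $\theta_s$ modulo constants is finite dimensional. Hence $\theta(s,t)=a(s)+u(t)$, and $2a'u'=\partial_s\partial_t(\theta^2)\ne0$. It follows that infinitely many translates of $y\mapsto\sin y/y$ span a finite dimensional space of functions on the interval $u(I)$. By analyticity the same is true on $\R$. This is impossible, because their Fourier transforms $\pi e^{\ii a\omega}\mathbf 1_{[-1,1]}(\omega)$ are linearly independent.
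\end{proof}

\begin{proposition}\label{prop:bis}
Consider a tie in a manifold of rank one. If $j$ is redundant and $\dim A_j\ge1$, then $A_j\subset B(p(x),q(x),0)$ for every $x\in O$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:slide} with $x^0=x$ and $S=[n]$. Put $\theta(s,t)=d(p_{\gamma(s)},\gamma(t))$ and $\eta(s,t)=d(q_{\gamma(s)},\gamma(t))$. On a small square around $(0,0)$, the functions $\theta^2$ and $\eta^2$ are analytic, their difference is a function $c(s)$, and $\partial_s\partial_t(\theta^2)<0$. Since $\gamma$ is regular, the square contains a rectangle on which $\theta$ and $\eta$ are positive, and therefore analytic.

By \eqref{eq:cos}, Lemma \ref{lem:trans} applies on this rectangle, with $W$ spanned by the coordinates of $\iota\circ\gamma$. So $c$ vanishes on an interval, and $c(0)=0$ by analyticity. This means that $(\ell_{p(x)}-\ell_{q(x)})\circ\iota$ vanishes on $U$. Being analytic, it vanishes on the connected manifold $A_j$.
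\end{proof}

\section{Necessary and sufficient condition for the uniqueness of the empirical Fréchet mean}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $m\ge2$, and let $\mu$ be a probability measure on $\S^m$ that gives no mass to great subspheres of codimension two. For $m=2$, this means that $\mu$ has no atom. The following statements are equivalent.
\begin{enumerate}
\item For every $n>2m$, the empirical Fréchet mean is almost surely well defined.
\item The same holds for infinitely many $n$.
\item For every great hypersphere $\Gamma$, the restriction of $\mu$ to $\Gamma$ is carried by a closed hemisphere of $\Gamma$.
\end{enumerate}
Whether or not they hold, for every $n>2m$, almost surely either the empirical Fréchet mean is well defined or the whole sample lies in a great hypersphere.
\end{theorem}

The third statement involves neither the regularity of $\mu$ nor its own Fréchet means. It holds whenever $\mu$ charges no great hypersphere. An example is any non-atomic law, possibly of Hausdorff dimension zero, on a closed analytic curve that spans $\R^{m+1}$.

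\subsection{Proof of Theorem \ref{th:main}}

Let $n>2m$, and let $k_1,\dots,k_n$ be indices such that $\nu(T)>0$, in the notation of Lemma \ref{lem:red}. Consider the tie provided by that lemma. Each $A_i$ has positive dimension and positive $\mu$-measure. By the assumption on $\mu$, its linear span has dimension at least $m$.

\emph{Step 1: the two means are mirror images in a fixed hyperplane.} Since $n>2m$, some index is redundant. Let $V$ be the span of its cell. By Proposition \ref{prop:bis}, $V\subset(p(x)-q(x))^\perp$ for all $x\in O$, and equality holds by dimension. Hence $q=Rp$ on $O$, where $R$ is the reflection in $V$. For the same reason, the cell of every redundant index spans $V$. Since $\Phi=(p,Rp)$, the numbers $\rho(S)$ are also the ranks of the partial differentials of $p$.

\emph{Step 2: all the cells lie in $V$.} Suppose that $A_k\not\subset V$. Then $k$ is not redundant, so $\rho([n]\setminus\{k\})\le m-1$. Choose $S_0\subset[n]\setminus\{k\}$ with at most $m-1$ elements and with $\rho(S_0)=\rho([n]\setminus\{k\})$. The set $S=[n]\setminus(S_0\cup\{k\})$ has more than $m$ elements, so some $j$ is redundant in $S$. By Step 1, $A_j$ spans $V$.

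At every $x\in O$, the image of $\partial_jp$ is contained in the sum of the images of the $\partial_ip$, $i\in S_0$. Applying $H$ and using \eqref{eq:H}, we obtain
\begin{equation}\label{eq:incl}
D\log_{p(x)}(T_{x_j}A_j)\subset\sum_{i\in S_0}D\log_{p(x)}(T_{x_i}A_i),
\end{equation}
where the right hand side has dimension at most $m-1$.

Fix $x^0\in O$ and apply Lemma \ref{lem:slide} to $j$ and $S$. For $a,b\in U$, write \eqref{eq:incl} at the point $x$ given by the first statement of that lemma. There $p(x)=p_a$ and $x_i=x_i^0$ for $i\in S_0$. So the right hand side is a proper subspace of $T_{p_a}\S^m$ that does not depend on $b$. Let $\xi_a\in T_{p_a}\S^m$ be a unit vector orthogonal to it. Then $b\mapsto\ip{\log_{p_a}b}{\xi_a}$ has zero differential on $U$, so it is a constant $c_a$. By \eqref{eq:log},
\[
\ip b{\xi_a}=c_a\,\frac{\sin d(p_a,b)}{d(p_a,b)},\qquad a,b\in U .
\]

If some $c_a$ is zero, then $\xi_a$ is orthogonal to $U$, hence to $A_j$ and to $V$. Then $p_a\in\xi_a^\perp=V$ and $q_a=Rp_a=p_a$, which is excluded. So no $c_a$ is zero. Now take $\theta(s,t)=d(p_{\gamma(s)},\gamma(t))$ on a rectangle where $0<\theta<\pi$ and $\partial_s\partial_t(\theta^2)<0$, as in the proof of Proposition \ref{prop:bis}. All the functions $\sin\theta_s/\theta_s$ lie in the span of the coordinates of $\gamma$. This contradicts the second statement of Lemma \ref{lem:trans}.

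Thus all the cells lie in $V$. The law of the sample is a countable mixture of the product measures $\nu$, so the last assertion of the theorem follows.

\emph{Step 3: statement 3 implies statement 1.} Suppose that $\nu(T)>0$ for some choice of indices, and let $V$ be as above. By statement 3, all the measures $\mu_{k_i}$ are carried by one closed hemisphere of $\S^m\cap V$. Its boundary has codimension two in $\S^m$ and is therefore null. So $\nu$-almost every sample lies in an open hemisphere of $\S^m$. Such a sample has a unique Fréchet mean \cite[Theorem 1]{BF}, which contradicts $\nu(T)>0$.

\emph{Step 4: statement 2 implies statement 3.} Suppose that statement 3 fails for $\Gamma=\S^m\cap e^\perp$, where $|e|=1$. Then $0$ is interior, relative to $e^\perp$, to the convex hull of the support of $\mu|_\Gamma$. So there is a probability measure $\sigma=\sum_lw_l\delta_{a_l}$, whose finitely many atoms lie in this support and span $e^\perp$, with $\sum_lw_la_l=0$. For $p\in\Gamma$, the numbers $\ip p{a_l}$ have mean zero and are not all zero. Strict convexity of $\phi$ gives
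\begin{equation}\label{eq:jensen}
\min_\Gamma F_\sigma>\phi(0)=F_\sigma(e).
\end{equation}
This inequality persists for measures weakly close to $\sigma$. For every large $n$, with positive probability, the sample lies in $\Gamma$ and $\mu^n$ is that close to $\sigma$. On this event no Fréchet mean of $\mu^n$ lies in $\Gamma$, and the mirror image of a mean is another mean. So statement 2 fails.

Statement 1 clearly implies statement 2, and the proof is complete. \hfill$\Box$

\subsection{Criteria for general measures and manifolds}

\begin{theorem}\label{th:crit}
Let $\mu$ be a probability measure on a compact connected analytic Riemannian manifold $M$ of dimension $m$.
\begin{enumerate}
\item If $\mu(B(p,q,c))=0$ for all $p\ne q$ and all $c\in\R$, the empirical Fréchet mean is almost surely well defined for every $n>2m$.
\item If $M$ has rank one, the same conclusion holds as soon as $\mu$ gives no mass to bisectors.
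\item If $M$ has rank one and the diffuse part of $\mu$ is not carried by a bisector, there are $C,\kappa>0$ such that, for all $n$,
\[
\mathbb P(\mu^n\text{ has several Fréchet means})\le Ce^{-\kappa n}.
\]
In particular, almost surely, the empirical Fréchet mean is well defined for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every point $x$ lies on a bisector, for instance that of $\exp_xv$ and $\exp_x(-v)$ for a small $v\ne0$. So in the first two cases $\mu$ has no atom. If the conclusion fails, Lemma \ref{lem:red} gives a tie with cells of positive dimension, and some index $j$ is redundant. Choose $x^0\in O$ in the support of $\nu$. The set $U$ of Lemma \ref{lem:slide} has positive $\mu$-measure and lies in some $B(p(x^0),q(x^0),c)$. In rank one, $c=0$ by Proposition \ref{prop:bis}. This proves the first two statements.

For the third, choose a finite set $\mathcal K$ of indices of cells of positive dimension, such that the sets $\iota(C_k)$, $k\in\mathcal K$, have the same linear span as the images of all the cells $C_k$ of positive dimension. By \eqref{eq:cos}, a bisector that contains $C_k$ for all $k\in\mathcal K$ carries the diffuse part of $\mu$. So there is no such bisector.

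Generate the sample by drawing independent labels $k_1,\dots,k_n$ of law $(\pi_k)$, and then drawing $X_i$ from $\mu_{k_i}$. Suppose that each $k\in\mathcal K$ occurs more than $2m$ times. In a tie with these cells, each such $k$ would be the label of a redundant index, and Proposition \ref{prop:bis} would put all the $C_k$, $k\in\mathcal K$, in one bisector. Hence, by Lemma \ref{lem:red}, the mean is almost surely unique given the labels. The probability to be estimated is thus at most
\[
\sum_{k\in\mathcal K}\mathbb P(\mathrm{Bin}(n,\pi_k)\le2m)\le Ce^{-\kappa n}.
\]
The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\begin{remark}
The third statement is sharp in two ways. Let $m\ge2$ and let $\sigma$ be the uniform law on $\Gamma=\S^m\cap e^\perp$, which satisfies \eqref{eq:jensen}.

If $\mu$ is the average of $\sigma$ and of the uniform law on $\S^m$, the event of Step 4 has probability at least $e^{-\kappa'n}$ for some $\kappa'$ and all large $n$. So the decay cannot be faster than exponential.

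Next, let $\mu=(1-\varepsilon)\sigma+\frac\varepsilon2(\delta_e+\delta_{-e})$ with $\varepsilon>0$ small. No bisector carries $\mu$, but $\Gamma$ carries its diffuse part. By \eqref{eq:jensen}, almost surely the empirical means lie outside $\Gamma$ for large $n$. By recurrence of the random walk, $e$ and $-e$ have been drawn equally often for infinitely many $n$. For those $n$, the measure $\mu^n$ is symmetric about $\Gamma$, so uniqueness fails infinitely often.
\end{remark}

\section{Fréchet means of an arbitrary data set}\label{sec:fin}

\subsection{Finiteness}

Let $G$ be a compact connected Lie group with a bi-invariant metric. Let $\mathcal H$ be a closed subgroup of $G\times G$, acting by $(h_1,h_2)\cdot g=h_1gh_2^{-1}$. In this subsection, $M$ is the orbit space with its quotient distance, and it need not be a manifold. This class contains all compact symmetric spaces, the Stiefel manifolds with their canonical metric, and Kendall's shape spaces.

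\begin{theorem}\label{th:finite}
Let $\mu=\sum_{i=1}^nw_i\delta_{x_i}$ be a probability measure on $M$, with all $w_i>0$. Then the vector $(d(p,x_1),\dots,d(p,x_n))$ takes finitely many values as $p$ ranges over the local means of $\mu$.
\end{theorem}

There is no genericity assumption on the points or the weights. The result depends on the use of the geodesic distance: for the chordal distance on $\S^m$, every point is a mean as soon as $\sum_iw_ix_i=0$. We deduce it from a statement about sums of squared angles.

\begin{proposition}\label{prop:angles}
Let $U\subset\R^k$ be an open cube, and let $\theta:U\to\R^N$ be an analytic map such that the functions $e^{\ii\theta_j}$ are Nash. Let $Q$ be a positive definite quadratic form on $\R^N$. Then $\theta$ is bounded, and it takes finitely many values on the critical set of $Q\circ\theta$.
\end{proposition}

\begin{proof}
Partition $U$ into finitely many connected semialgebraic sets, on each of which every $e^{\ii\theta_j}$ stays in a half circle. On each set, $\theta_j$ is a fixed branch of the argument of $e^{\ii\theta_j}$. So $\theta$ is bounded and definable, and the critical set is a finite union of cells.

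Suppose that $\theta$ takes infinitely many values on it. Then there is an analytic arc $c=(c_1,\dots,c_k)$ of critical points along which $\theta$ is not constant. Among all such triples $(U,\theta,c)$, choose one with $k$ minimal. Note that $k\ge1$, and that $\theta\circ c$ is constant on no subinterval.

\emph{Step 1: the functions $c_1,\dots,c_k$ are algebraically independent.} Otherwise, take a nonzero real polynomial $P$ of least degree that vanishes along $c$. Its gradient is nonzero at some point of the arc. Near this point, $\{P=0\}$ is the graph of a Nash function of $k-1$ variables. Restricting $\theta$ to this graph contradicts the minimality of $k$.

It follows that a Nash function $f$ on $U$ that vanishes along $c$ is zero. Indeed, if $f\ne0$, it satisfies a polynomial equation $P(u,f(u))=0$ with $P(\cdot,0)\ne0$, and we would get $P(c,0)=0$. It also follows that $f\circ c$ is algebraic over $\C(c_1,\dots,c_k)$ for every Nash function $f$.

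\emph{Step 2: $\theta$ is an immersion at some point $c(t_0)$.} The derivatives $\partial_l\theta_j=-\ii e^{-\ii\theta_j}\partial_le^{\ii\theta_j}$ are Nash. By Step 1, the maximal rank $k'$ of $D\theta$ on $U$ is attained at some point $c(t_0)$. Let $E$ be an affine subspace of dimension $k'$ through this point, complementary to the kernel of $D\theta$. The constant rank theorem gives, near $c(t_0)$, an analytic submersion $\psi$ into $E$ with $\theta\circ\psi=\theta$. Then $\psi\circ c$ is an arc of critical points of $Q\circ\theta|_E$ along which $\theta$ is not constant. By minimality, $k'=k$.

\emph{Step 3: the normal equations.} Among the functions $\theta_j\circ c$, choose a basis $y_1,\dots,y_r$ of their $\Q$-span modulo constants. Then $r\ge1$ and
\[
\theta\circ c=b+\sum_{a=1}^ry_ae_a ,
\]
where $b\in\R^N$ and the vectors $e_a\in\Q^N$ are linearly independent. Let $L\subset\R^N$ be their real span. If $v\in\Z^N$ is orthogonal to $L$ for the standard product, the Nash function $e^{\ii\ip v\theta}$ is constant along $c$. By Step 1 it is constant on $U$. Such vectors $v$ span $L^\perp$, so all the vectors $\partial_l\theta$ lie in $L$.

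Write $Q(\cdot,\cdot)$ for the bilinear form of $Q$. Along $c$, criticality reads
\[
Q(b,\partial_l\theta\circ c)+\sum_{a=1}^ry_a\,Q(e_a,\partial_l\theta\circ c)=0,\qquad l=1,\dots,k .
\]
At $t_0$, the $k$ vectors $\partial_l\theta$ are independent elements of $L$, and $Q$ is nondegenerate on $L$. So this linear system in $y_1,\dots,y_r$ has rank $k$. Its coefficients and the functions $e^{\ii y_a}$ generate a field $K$ of transcendence degree at most $k$, because they are algebraic over $\C(c_1,\dots,c_k)$. The system expresses $k$ of the $y_a$ in terms of the $r-k$ others over $K$. Therefore
\[
\trdeg\C(y_1,\dots,y_r,e^{\ii y_1},\dots,e^{\ii y_r})\le k+(r-k)=r,
\]
which contradicts Theorem \ref{th:ax}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Identify a maximal torus $\mathbb T$ of $G$ with $(\S^1)^l$, and its Lie algebra with $\R^l$, so that $\exp\theta=(e^{\ii\theta_1},\dots,e^{\ii\theta_l})$. The metric induces a Euclidean norm $\|\cdot\|$ on $\R^l$. Choose representatives $g_i\in G$ of the points $x_i$. Every element of the Lie algebra of $G$ is conjugate to an element of $\R^l$, so
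\begin{equation}\label{eq:dist}
d([g],x_i)=\min\{\|\theta\|:\ g^{-1}(h\cdot g_i)=u\exp(\theta)u^{-1}\text{ for some }h\in\mathcal H,\ u\in G\}.
\end{equation}
Realize $G$ as a matrix group. Compact matrix groups are real algebraic. This applies to $G$, to $\mathcal H$, and to the graph of the identification of $\mathbb T$ with $(\S^1)^l$. Hence
\[
Z=\{(g,(h_i,u_i,z_i)_{i})\in G\times(\mathcal H\times G\times\mathbb T)^n:\ g^{-1}(h_i\cdot g_i)=u_iz_iu_i^{-1}\text{ for all }i\}
\]
is an algebraic set. Decompose it into finitely many Nash cubes. On each cube, the map $(z_i)_i$ has analytic lifts $\theta=(\theta^1,\dots,\theta^n)$ with values in $(\R^l)^n$. These lifts are bounded and differ by elements of $2\pi\Z^{ln}$. So only finitely many of them take a value with $\max_i\|\theta^i\|\le\operatorname{diam}G$.

Let $[g]$ be a local mean. Choose minimizers in \eqref{eq:dist} for all $i$. They determine a point $\zeta\in Z$ and one of these finitely many lifts $\theta$, defined on the cube that contains $\zeta$. Put $Q(\theta)=\frac12\sum_iw_i\|\theta^i\|^2$. If $\zeta'$ is a nearby point of the cube, with first component $g'$, then
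\[
Q(\theta(\zeta'))\ge F_\mu([g'])\ge F_\mu([g])=Q(\theta(\zeta)).
\]
So $\zeta$ is a critical point of $Q\circ\theta$. By Proposition \ref{prop:angles}, $\theta(\zeta)$ belongs to a finite set that does not depend on $[g]$. Since $d([g],x_i)=\|\theta^i(\zeta)\|$, the theorem follows.
\end{proof}

\begin{remark}\label{rem:cp}
In this generality, the means themselves need not be finite in number modulo symmetries. Give equal weights to the eight points of $\C P^3$ defined by the standard basis and the Fourier basis of $\C^4$. The squared distance is a strictly convex function of $|\ip px|^2$, and these numbers add up to $1$ over each basis. So a unit vector for which all eight of them equal $1/4$ is a Fréchet mean. This holds for $p=\frac12(1,a,-1,a)$ whenever $|a|=1$. Yet only finitely many isometries preserve the data.
\end{remark}

\subsection{The number of means on the sphere}

On the sphere, the distances to the data determine a point up to the isometries that fix the data, and we obtain a complete answer. Call $p$ a \emph{critical point} of $\mu=\sum_iw_i\delta_{x_i}$ if $-p$ is not an atom and $\sum_iw_i\log_px_i=0$. By Lemma \ref{lem:cut}, local means are critical points.

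\begin{corollary}\label{cor:sphere}
Let $\mu$ be a probability measure on $\S^m$ supported by $n$ points, and let $V\subset\R^{m+1}$ be their linear span.
\begin{enumerate}
\item The critical points form at most $2^{Cn^2}$ orbits of the orthogonal group of $V^\perp$, where $C$ is an absolute constant. In particular they are finite in number if $\dim V\ge m$.
\item The set of Fréchet means is infinite if and only if $\dim V\le m-1$ and no Fréchet mean lies in $V$. On $\S^2$, this happens exactly when the support of $\mu$ is a pair of antipodal points.
\end{enumerate}
\end{corollary}

\begin{proof}
The orbits are the fibres of the map $p\mapsto(d(p,x_i))_i$. Outside the points $\pm x_i$, the functions
\[
e^{\ii d(p,x_i)}=\ip p{x_i}+\ii\sqrt{1-\ip p{x_i}^2}
\]
are Nash. Decompose the complement of these points into Nash cubes. A critical point remains critical for the restriction of $F_\mu$ to its cube. By Proposition \ref{prop:angles}, the number of critical orbits is finite.

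To bound it, we may assume $m\le n$. Indeed, if $V^\perp$ contains a unit vector $e$, every orbit meets the unit sphere of $V\oplus\R e$. The critical points are the projections of the solutions $(p,(u_i,\tau_i)_i)$ of the system
\begin{gather*}
|p|^2=|u_i|^2=1,\qquad\ip p{u_i}=0,\qquad(1+\tau_i^2)x_i=(1-\tau_i^2)p+2\tau_iu_i,\\
\sum_iw_i\arctan(\tau_i)\,u_i=0 .
\end{gather*}
There are $D\le(n+1)^2+n$ real unknowns. The equations have degree at most $3$ in the unknowns and in the functions $(1+\tau_i^2)^{-1}$ and $\arctan\tau_i$, which form a Pfaffian chain of length $r=2n$ and degree $3$. By Khovanskii's bound in the form of \cite[Corollary 3.3]{GV}, such a system has at most $2^{r(r-1)/2+1}\cdot3\cdot8^{D-1}(10D)^{r}\le2^{Cn^2}$ connected components. The vector of distances is continuous on the solution set and takes finitely many values, so it is constant on each component. This proves the first statement.

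If $\dim V\le m$, the orthogonal projection on $V$ maps $\S^m$ onto the unit ball of $V$. The functional $F_\mu$ is the composition of this projection with the strictly convex function $y\mapsto\sum_iw_i\phi(\ip y{x_i})$. So the Fréchet means form a single orbit, which is either a point of $V$ or a sphere of dimension $m-\dim V$ disjoint from $V$. Together with the first statement, this gives the criterion. Finally, the Fréchet means of $(1-w)\delta_x+w\delta_{-x}$ are the points at distance $w\pi$ from $x$, which settles the case of $\S^2$.
\end{proof}

A bound that does not depend on the dimension has to be at least exponential in $n$. For the uniform measure on the $n=2(m+1)$ points $\pm e_j$, where $(e_j)$ is the standard basis, $F_\mu(p)$ is an increasing affine function of $\sum_j\arcsin^2p_j=\frac12\sum_j\phi(1-2p_j^2)$. By strict convexity, the Fréchet means are the $2^{n/2}$ points with $p_j^2=1/(m+1)$ for all $j$.

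\section{Conclusion}

The two properties of empirical means on the circle survive curvature, once the isometries fixing the data are taken into account. Positivity enters the proofs through the Hessian at a minimum and through the weights. The role of the explicit formulas is taken over by the fact that angles are logarithms of algebraic functions.

Several questions are left open. Our uniqueness results require $n>2m$, and we do not know whether this restriction is needed. For $m\ge3$, a non-atomic law that charges a great subsphere of codimension two is not covered by the exact criterion of Theorem \ref{th:main}, although the asymptotic statement of Theorem \ref{th:crit} applies if its support spans $\R^{m+1}$. We do not know whether the number of critical orbits is polynomial in $n$ for fixed $m\geq2$. Finally, all our results concern empirical measures, and they give no criterion for the uniqueness of the mean of $\mu$ itself.

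\begin{thebibliography}{99}

\bibitem{Afs} B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. \emph{Proc. Amer. Math. Soc.}, 139:655--673, 2011.

\bibitem{AR} C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

\bibitem{AM} M. Arnaudon and L. Miclo. Means in complete manifolds: uniqueness and approximation. \emph{ESAIM Probab. Stat.}, 18:185--206, 2014.

\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.

\bibitem{BP} R. Bhattacharya and V. Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds. I. \emph{Ann. Statist.}, 31:1--29, 2003.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BF} S. R. Buss and J. P. Fillmore. Spherical averages and applications to spherical splines and interpolation. \emph{ACM Trans. Graph.}, 20:95--126, 2001.

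\bibitem{Cha} B. Charlier. Necessary and sufficient condition for the existence of a Fréchet mean on the circle. \emph{ESAIM Probab. Stat.}, 17:635--649, 2013. arXiv:1109.1986.

\bibitem{CMS} D. Cordero-Erausquin, R. J. McCann and M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. \emph{Invent. Math.}, 146:219--257, 2001.

\bibitem{Cox} G. Cox. Almost sure uniqueness of a global minimum without convexity. \emph{Ann. Statist.}, 48:584--606, 2020.

\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{GV} A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}, pages 211--250. Kluwer, 2004.

\bibitem{GJS} D. Groisser, S. Jung and A. Schwartzman. A genericity property of Fréchet sample means on Riemannian manifolds. arXiv:2309.13823, 2023.

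\bibitem{HTDL} R. Hartley, J. Trumpf, Y. Dai and H. Li. Rotation averaging. \emph{Int. J. Comput. Vis.}, 103:267--305, 2013.

\bibitem{HH} T. Hotz and S. Huckemann. Intrinsic means on the circle: uniqueness, locus and asymptotics. \emph{Ann. Inst. Statist. Math.}, 67:177--193, 2015.

\bibitem{HL} S. F. Huckemann and A. Lytchak. Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946, 2026.

\bibitem{Kar} H. Karcher. Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.}, 30:509--541, 1977.

\bibitem{Ken} W. S. Kendall. Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence. \emph{Proc. London Math. Soc.}, 61:371--406, 1990.

\bibitem{Le} H. Le. On the consistency of Procrustean mean shapes. \emph{Adv. in Appl. Probab.}, 30:53--63, 1998.

\bibitem{LB} H. Le and D. Barden. On the measure of the cut locus of a Fréchet mean. \emph{Bull. London Math. Soc.}, 46:698--708, 2014.

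\bibitem{MNW} D. G. Mixon, T. Needham and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.

\bibitem{Oku} A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

\end{thebibliography}

\end{document}
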